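# A short proof of Rapcsák's theorem on the Fenchel problem of level sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rapcsák characterized the convexity of $\phi\circ f$ on an open convex set, for an increasing transformation $\phi$, by the convexity of $f$ along reparametrized line segments. In this paper, his theorem is derived from one application of the chain rule and the intermediate value theorem. The functions $f$ and $\phi$ need only be $C^1$. The condition on segments is imposed at the points where $\phi'\circ f\neq0$, which are the points where the reparametrization is defined. His supplementary assertion on strict convexity is proved with a misprinted hypothesis corrected. A short proof is also given for his companion theorem on $C^2$ functions with a positive semidefinite augmented Hessian, with the multiplier assumed only continuous.

**Key Words.** Fenchel problem of level sets, convex image transformable functions, augmented Hessian, reparametrized line segments.

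## 1. Introduction

In the paper, an elementary proof is given for the main result of Rapcsák, Theorem 3.1 in Ref. 1. That theorem concerns a $C^2$ function $f$ on an open convex set, belonging to the class $H_{lL}$ recalled below, and a one-to-one increasing $C^2$ function $\phi$. It states that $\phi\circ f$ is convex iff $f$ is locally convex along the motions $x+\varphi(t)y$ governed by

$$\varphi'(t)=\frac{\phi'\big(f(x+\varphi(t)y)\big)}{\phi'\big(f(x)\big)},\qquad \varphi(0)=0 .$$

The question of when a function with convex lower level sets can be convexified goes back to de Finetti (Ref. 2) and Fenchel (Ref. 3). Second-order criteria can be found in Refs. 3–5, and recent treatments and further references in Refs. 6 and 7. The only earlier proof of Rapcsák's theorem known to us is the original one. It constructs a linear connection, solves its geodesic equations in three cases, and uses Whitehead's convex neighborhoods together with the geodesic convexity theory of Ref. 8. The equation above is then obtained from a second-order one.

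The present proof starts from the equation itself. *Along such a motion, the derivative of $f$ is a positive constant times the derivative of $\phi\circ f$ along the line.* Hence one is monotone iff the other is. No connection, no second derivative and no lemma of Refs. 1 and 8 is needed, and the assumption $f\in H_{lL}$ can be omitted.

Three details of the printed statement must be made precise.

- The equation is undefined if $\phi'(f(x))=0$. The condition is therefore imposed at the remaining points, that is, everywhere if $\phi'>0$. Example 3.2 shows that this cannot be avoided by changing $\phi$.
- A solution need not exist on all of $[0,1]$. The condition refers to those $t$ for which the motion exists and stays in the given neighborhood (Remark 3.1).
- The strict convexity of $\varphi$ is asserted in Ref. 1 under the hypothesis "$\phi:A\to R_+$". If this means $\phi>0$, the assertion is false (Example 3.1). The proof in Ref. 1 shows that the positivity of $\psi=\phi''(f)/\phi'(f)$ is meant, and this version is proved here.

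The theorems and the motions are Rapcsák's. The computation (3) below is his formula (18), which he used for one implication only. The tools are classical: separation of variables, and the last-crossing argument of Zygmund's monotonicity lemma (see Ref. 9, Chapter VI). Both are written out in full.

Section 2 treats the companion result, Theorem 2.2 in Ref. 1. Section 3 contains the main theorem, whose proof takes only Lemma 2.1 from Section 2. Section 4 gives some concluding remarks.

## 2. Functions with a positive semidefinite augmented Hessian

Throughout, $A\subseteq R^n$ is an open convex set, $\nabla f$ is a row vector, and $Hf$ is the Hessian matrix. Differential equations are solved forward from $t=0$. Derivatives at the endpoints of an interval are one-sided.

**Definition 2.1.** For $f\in C^2(A,R)$ and $\psi:A\to R$, put

$$H_\psi f(x)=Hf(x)+\psi(x)\nabla f(x)^T\nabla f(x).\tag{1}$$

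We write $f\in H_c$ (respectively, $f\in H_{lL}$) if $H_\psi f$ is positive semidefinite on $A$ for some continuous (respectively, locally Lipschitz) $\psi$.

**Theorem 2.1.** Let $f\in C^2(A,R)$ and let $\psi:A\to R$ be continuous. For $x\in A$ and $y\in R^n$, the problem

$$\Big(-\frac1{\varphi'(t)}\Big)'=\psi\big(x+\varphi(t)y\big)\,\nabla f\big(x+\varphi(t)y\big)y,\qquad\varphi(0)=0,\quad\varphi'(0)=1,\tag{2}$$

has a unique maximal solution $\varphi=\varphi_{(x,y)}$ with $x+\varphi(t)y\in A$, and this solution is strictly increasing. Let $I$ be its interval of definition, and put $h_{(x,y)}(t)=f(x+\varphi(t)y)$. The following are equivalent:

(a) $H_\psi f$ is positive semidefinite on $A$.

(b) Every $h_{(x,y)}$ is convex on its whole interval $I$.

(c) Every $x\in A$ has a convex neighborhood $U(x)\subseteq A$ such that, for all $y=z-x$ with $z\in A$, the function $h_{(x,y)}$ is convex on $\{t\in I\cap[0,1]:x+\varphi(t)y\in U(x)\}$.

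Moreover, if these conditions hold, $\psi>0$ and $\nabla f(x)y>0$, then $\varphi_{(x,y)}$ is strictly convex.

All the motions in the paper are supplied by the following lemma.

**Lemma 2.1.** Let $0<b\le\infty$ and let $w:[0,b)\to(0,\infty)$ be continuous. The problem $\varphi'=w(\varphi)$, $\varphi(0)=0$, has a unique maximal solution. It is strictly increasing, and its range is $[0,b)$.

**Proof.** The function $T(s)=\int_0^s d\sigma/w(\sigma)$ is $C^1$, with $T'>0$ and $T(0)=0$. The problem is equivalent to $T(\varphi(t))=t$, so the maximal solution is $T^{-1}$. □

**Proof of Theorem 2.1.**

(I.) Let $[0,b)=\{s\ge0:x+sy\in A\}$ and

$$w(s)=\exp\int_0^s\psi(x+\sigma y)\nabla f(x+\sigma y)y\,d\sigma .$$

A solution of (2) has a nonvanishing, hence positive, derivative. Multiplied by $\varphi'$, the equation reads $(\ln\varphi')'=(\ln w(\varphi))'$. Since $w\in C^1$ and $w(0)=1$, problem (2) is equivalent to $\varphi'=w(\varphi)$, $\varphi(0)=0$, and Lemma 2.1 applies.

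(II.) Write $h=h_{(x,y)}$. With $\nabla f$, $Hf$ and $H_\psi f$ evaluated at $x+\varphi(t)y$, equation (2) gives

$$h''=(\varphi')^2\,y^THf\,y+\varphi''\,\nabla f\,y=(\varphi')^2\,y^TH_\psi f\,y.\tag{3}$$

Thus (a) implies (b), which implies (c). If (c) holds, then (3) at $t=0$ gives $y^TH_\psi f(x)y\ge0$ for all $y$ in the neighborhood $A-x$ of the origin. This is (a).

(III.) If (b) holds and $\nabla f(x)y>0$, then $h'\ge h'(0)>0$, and so

$$\nabla f(x+sy)y>0,\qquad s\in[0,b).\tag{4}$$

If also $\psi>0$, then $\varphi''>0$ by (2). □

## 3. Convex image transformable functions

**Definition 3.1.** Let $f\in C^1(A,R)$, and let $\phi$ be a nondecreasing $C^1$ function on an interval containing $f(A)$. The function $f$ is convex image transformable by $\phi$ if $\phi\circ f$ is convex on $A$. We denote by $A_\phi$ the open set $\{x\in A:\phi'(f(x))>0\}$.

This setting includes that of Ref. 1, where $f\in H_{lL}$ and $\phi$ is one-to-one and $C^2$. Rapcsák's theorem is the equivalence of (a) and (c) below, together with the last assertion.

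**Theorem 3.1.** Let $f$ and $\phi$ be as in Definition 3.1. For $x\in A_\phi$ and $y\in R^n$, the problem

$$\varphi'(t)=\frac{\phi'\big(f(x+\varphi(t)y)\big)}{\phi'\big(f(x)\big)},\qquad\varphi(0)=0,\tag{5}$$

has a unique maximal solution $\varphi=\varphi_{(x,y)}$ with $x+\varphi(t)y\in A_\phi$. This solution is strictly increasing, and $\varphi'(0)=1$. Let $I$ be its interval of definition, and put $h_{(x,y)}(t)=f(x+\varphi(t)y)$. The following are equivalent:

(a) $f$ is convex image transformable by $\phi$.

(b) Every $h_{(x,y)}$ is convex on its whole interval $I$.

(c) Every $x\in A_\phi$ has a convex neighborhood $U(x)\subseteq A_\phi$ such that, for all $y=z-x$ with $z\in A$, the function $h_{(x,y)}$ is convex on $\{t\in I\cap[0,1]:x+\varphi(t)y\in U(x)\}$.

Moreover, let these conditions hold and let $\nabla f(x)y>0$. Then $\varphi_{(x,y)}$ is strictly convex iff $\phi'$ is strictly increasing on $h_{(x,y)}(I)$. In particular, it is strictly convex if $\phi\in C^2$ and $\psi=\phi''(f)/\phi'(f)>0$ on $A_\phi$.

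**Proof.** The solution is given by Lemma 2.1, applied to $w(s)=\phi'(f(x+sy))/\phi'(f(x))$ on the largest interval $[0,b)$ on which $x+sy\in A_\phi$.

Put $F=\phi\circ f$ and $h=h_{(x,y)}$. Since $\nabla F=\phi'(f)\nabla f$, the chain rule and (5) give

$$h'(t)=\varphi'(t)\,\nabla f\big(x+\varphi(t)y\big)y=\frac{\nabla F\big(x+\varphi(t)y\big)y}{\phi'\big(f(x)\big)}.\tag{6}$$

(I.) If $F$ is convex, then $s\mapsto\nabla F(x+sy)y$ is nondecreasing. As $\varphi$ increases, $h'$ is nondecreasing by (6). So (a) implies (b). Condition (b) implies (c), with any ball around $x$ in $A_\phi$ as $U(x)$.

(II.) Suppose that $F$ is not convex. Then there are $p,z\in A$ such that $\nabla F(p)v>\nabla F(z)v$, where $v=z-p$. Choose $c\ne0$ strictly between these two numbers. Let $x$ be the last point of the segment from $p$ to $z$ at which $\nabla F(x)v=c$. Then $x\in A_\phi$, because $c\neq0$. By the intermediate value theorem, $\nabla F\,v<c$ at all later points of the segment. Since $y=z-x$ is a positive multiple of $v$,

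$$\nabla F(x+sy)y<\nabla F(x)y,\qquad0<s\le1 .$$

By (6), $h'(t)<h'(0)$ for all small $t>0$. Hence $h$ is convex on no interval $[0,\varepsilon)$, and (c) fails.

(III.) If $h$ is convex and $h'(0)=\nabla f(x)y>0$, then $h$ is strictly increasing. By (5), $\varphi'=\phi'(h)/\phi'(f(x))$. So $\varphi'$ is strictly increasing iff $\phi'$ is strictly increasing on $h(I)$. □

The proof is complete. The rest of the section only compares the statement with its wording in Ref. 1.

**Remark 3.1.** The interval $I$ need not contain $[0,1]$. For $A=R$, $f(x)=x$, $\phi=\exp$ and $y>0$, the solution $\varphi(t)=-y^{-1}\ln(1-ty)$ exists only for $t<1/y$. However, uniqueness gives, for both (2) and (5),

$$\varphi_{(x,\lambda y)}(t)=\lambda^{-1}\varphi_{(x,y)}(\lambda t),\qquad\lambda>0 .$$

Thus shortening $y$ puts any compact initial piece of a motion on $[0,1]$, without affecting convexity. This corresponds to the rescaling of the parameter in Ref. 1. Requiring $U(x)\subseteq A_\phi$ instead of $U(x)\subseteq A$ changes nothing, since a neighborhood can be shrunk.

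**Remark 3.2.** Step (III.) uses convexity only to show that $h$ is strictly increasing. If $f\in H_c$, this also follows from (4). So for $f\in H_{lL}$, the last assertion of Theorem 3.1 holds whether or not (a) does.

The first example shows that the positivity of $\phi$ does not make $\varphi$ strictly convex.

**Example 3.1.** Let $A=(-1,1)$, $f=\sinh$ and $\phi=2+\operatorname{arsinh}$. Then $\phi>0$ on $f(A)$, the function $\phi\circ f$ is affine, and $f\in H_{lL}$ with $\psi=-f''/(f')^2$. For $x=0$ and $y=1/2$, we have $f'(x)y>0$. But $\varphi'=1/\cosh(\varphi/2)$ is strictly decreasing, so $\varphi$ is strictly concave.

The second example gives a function in $H_{lL}$ that can be convexified, but only by transformations with $A_\phi\ne A$.

**Example 3.2.** On $A=\{(u,v)\in R^2:v>0\}$, let

$$f(u,v)=u^2v^{-1/2}\sqrt{1+u^2v^{-4}} .$$

The function $f^2=u^4/v+u^6/v^5$ is a sum of two convex functions. So $\phi(\tau)=\tau^2$, $\tau\ge0$, convexifies $f$, and $H_{1/f}f$ is positive semidefinite off the half-line $L=\{u=0\}$. Near each point of $L$,

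$$f_{uu}=2v^{-1/2}+O(u^2),\qquad\det Hf=u^2\big(\tfrac12v^{-3}+O(u^2)\big).$$

Hence $Hf$ is positive semidefinite on an open set $V\supseteq L$. Take a smooth $\chi:A\to[0,1]$ that vanishes near $L$ and equals $1$ off $V$. Then $f\in H_{lL}$ with $\psi=\chi/f$, extended by zero on $L$.

Now let $\phi$ be any nondecreasing $C^1$ function on $[0,\infty)$ that convexifies $f$. Since $f(v,v)=\sqrt{v^3+v}$, the function $k(v)=\phi(\sqrt{v^3+v})-\phi(0)$ is convex on $[0,\infty)$ and vanishes at $0$. Therefore $0\le k(v)\le k(1)v$ on $[0,1]$. Dividing by $\sqrt{v^3+v}$ and letting $v\to0$ gives $\phi'(0)=0$. So (5) is undefined at every point of $L$.

## 4. Concluding remarks

Rapcsák's characterization rests on the single identity (6). Multiplying the speed along a line by $\phi'(f)$ changes the derivative of $f$ in the same way as composing $f$ with $\phi$.

The same approach answers questions (Q2) and (Q3) of Ref. 1. For (Q2), Theorem 2.1 applies to all of $H_c$. In fact, $H_c=H_{lL}$: by a partition of unity, a continuous $\psi$ has a smooth majorant on $A$, and increasing $\psi$ preserves the positive semidefiniteness of (1). For (Q3), the equivalence of (b) and (c) in Theorem 2.1 shows that local convexity along the motions already gives convexity for as long as they stay in $A$.

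Like the original theorem, Theorem 3.1 tests a given transformation $\phi$ and does not construct one. Convex sets that are not open, the subject of (Q4) in Ref. 1, are not treated here.

## References

(1) Rapcsák, T., Fenchel Problem of Level Sets, Journal of Optimization Theory and Applications, Vol. 127, pp. 177-191, 2005. (Statements and formulas are numbered as in the author's manuscript.)

(2) de Finetti, B., Sulle Stratificazioni Convesse, Annali di Matematica Pura ed Applicata, Vol. 30, pp. 173-183, 1949.

(3) Fenchel, W., Convex Cones, Sets and Functions, Lecture Notes, Princeton University, Princeton, New Jersey, 1951.

(4) Schaible, S. and Zang, I., On the Convexifiability of Pseudoconvex $C^2$-Functions, Mathematical Programming, Vol. 19, pp. 289-299, 1980.

(5) Avriel, M., Diewert, W.E., Schaible, S. and Zang, I., Generalized Concavity, Plenum Press, New York, 1988.

(6) De Pascale, L. and Pegon, P., A Rockafellar Theorem for Cyclically Quasi-Monotone Maps: The Regular Non-Vanishing Case, arXiv:2507.09437, 2025.

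(7) Park, Y. and Kim, Y., Structure-Preserving Neural Approximation of Convex, Semiconvex, and Quasiconvex Functions, arXiv:2611.24325, Section 9, 2026.

(8) Rapcsák, T., Geometry of Paths and the Fenchel Problem of Level Sets I, companion paper to Ref. 1, cited there as Ref. 2.

(9) Saks, S., Theory of the Integral, 2nd Edition, Monografie Matematyczne, Warsaw, 1937.
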